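# The Price of Small Separation for the Variance of a Spherical Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin and Sinha showed that a mixture of $k$ identical spherical Gaussians in $\mathbb R^n$ can be learned at an arbitrarily small separation $d$, and proposed to estimate the common variance from a projection onto a line. We determine how far this step can be improved. On the line, and for an arbitrary shared covariance, estimating the variance to a small accuracy $\epsilon$ is known to cost $\epsilon^{-2}d^{-4(k-1)}$ samples. We show that for spherical components the exponent of $d$ is divided by the dimension. For $k>n$, a spectral algorithm succeeds with $k^{O(k/n)}\epsilon^{-2}d^{-4(k-1)/n}$ samples, with no assumption on the mixing weights. A lower bound matches this up to a factor $k^{O(k/n)}$ whenever $n$ divides $k-1$. For nearly equal weights, the optimal exponent lies between $4\lfloor k/(n+2)\rfloor$ and $4\lfloor k/n\rfloor$. The analysis writes the one-dimensional annihilating polynomial of the means as the determinant of an $n\times n$ matrix polynomial. We also describe the trade-off between separation and accuracy when $\epsilon$ is larger.

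## 1 Introduction

Early algorithms for learning Gaussian mixtures, beginning with that of Dasgupta [3], required the component means to be far apart. Belkin and Sinha [1] removed this requirement for a fixed number $k$ of identical spherical Gaussians in $\mathbb R^n$, at a cost polynomial in the inverse of the minimum separation $d$. General mixtures were treated soon afterwards; see, for example, [10].

When the common variance $\sigma^2$ is unknown, the algorithm of [1] projects the data onto a line and applies the moment matrix estimator of Lindsay [8]. The one-dimensional problem is now well understood. Wu and Yang [14] showed that without separation its sample complexity is of order $\epsilon^{-2k}$. Nguyen, Le, Rinaldo and Ho [11] recently determined the effect of separation. For weights bounded below, and an arbitrary shared covariance in any fixed dimension, the sample complexity is of order
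$$\min\{\epsilon^{-2k},\ \epsilon^{-2}d^{-4(k-1)}\}.$$
Bui [2] found the dependence on $n$ for an arbitrary shared covariance without separation.

These lower bounds change the covariance in a single direction, so they do not apply to spherical components when $n\ge2$. Indeed, for $k\le n$ the variance is the smallest eigenvalue of the covariance matrix of the mixture [7], and separation plays no role. For $k>n\ge2$, the published guarantees known to us, including the one for spherical components in [4], retain the one-dimensional exponents.

In this paper we show that for $k>n$, small $d$, and $\epsilon$ small in terms of $d$, the sample complexity $N^*$ of the variance satisfies
$$k^{-O(k/n)}\,\epsilon^{-2}d^{-4\lfloor (k-1)/n\rfloor}\ \le\ N^*\ \le\ k^{O(k/n)}\,\epsilon^{-2}d^{-4(k-1)/n}.$$
Thus the optimal exponent is exactly $4(k-1)/n$ whenever this ratio $(k-1)/n$ is an integer. In the plane the known exponent is halved. For $k=O(n)$, the parametric rate is attained with time and sample size polynomial in all the parameters, including $k$.

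The bound stated in [1, Section 3.3] is $n^{\mathrm{poly}(k)}\epsilon^{-2}$, with no dependence on $d$. Our lower bound shows that for every $k>n$, no estimator has such a guarantee uniformly in the means. For $n=1$ this already follows from [14].

The example giving the exact exponent uses small weights. A second example shows that nearly equal weights still force the exponent $4\lfloor k/(n+2)\rfloor$, and we prove that $4\lfloor k/n\rfloor$ suffices for them. We also treat coarser accuracies $\epsilon=d^{2s}$. There we determine the exponent up to a factor of two and an additive constant, and asymptotically in a high-dimensional regime. We do not close the remaining gaps between these bounds.

Our estimator follows Lindsay's principle of removing variance until a moment matrix stops being positive. Toeplitz and Hankel matrices of the empirical characteristic function were used for mixtures in [9, 12]. The analysis uses two classical tools: Blaschke–Potapov products [13], and the decomposition of positive block Toeplitz matrices (see [6]). The new step combines them with a determinant inequality that extracts an $n$-th root. Our lower bounds use new configurations of means within the standard method of moment matching, as in [14].

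## 2 Outline of the argument

Throughout, $n,k\ge2$ and $0<d,\epsilon\le1$. We consider mixtures
$$p=\sum_j\alpha_j\,\mathcal N(\mu_j,\sigma^2I)$$
with at most $k$ components, $0<\sigma^2\le2$, and means in $[-1,1]^n$ at pairwise distance at least $d$. The means, weights and variance are unknown.

Let $N^*(\epsilon,d)$ be the least sample size with which some estimator finds $\sigma^2$ within $\epsilon$, with probability at least $3/4$, for every such $p$. Define $N^*_{\rm bal}(\epsilon,d)$ in the same way for *balanced* mixtures, which have exactly $k$ components, each of weight at least $1/(2k)$. Taking medians raises the success probability to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$. The letters $c,C$ denote positive constants, which are absolute until Section 3.2.

Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix an integer $m\ge1$ and put
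$$M=\binom{n+m-1}{m}\le n^m,\qquad D=(k+1)M,\qquad \omega=\frac1{k\sqrt n},\qquad L=8\pi k^3n.$$
The main case is $m=1$, where $M=n$. Define
$$\psi(y)=(y^\beta)_{|\beta|\le m}\in\mathbb R^M,\qquad V(z)=(1,z,\dots,z^k)^T,\qquad \Phi(x,y)=V(e^{\mathrm i\omega x})\otimes\psi(y)\in\mathbb C^D.$$

The entries of $\Phi\Phi^*$ are the functions $e^{\mathrm i\omega ax}y^\beta$ with $|a|\le k$ and $|\beta|\le2m$. They span a finite-dimensional translation-invariant space. On this space the heat operator $e^{t\Delta/2}$ is defined for every real $t$, and for $t\ge0$ it is convolution with $\mathcal N(0,tI)$. For $v\ge0$ and a standard Gaussian vector $G$,
$$e^{-v\Delta/2}\big[e^{\mathrm i\omega ax}y^\beta\big]=e^{v\omega^2a^2/2}\,e^{\mathrm i\omega ax}\;\mathbb E\,(y+\mathrm i\sqrt v\,G)^\beta. \tag{1}$$
The moment matrix we use is
$$T(v)=\mathbb E_p\big[e^{-v\Delta/2}(\Phi\Phi^*)\big]=\sum_j\alpha_j\,\big(e^{(\sigma^2-v)\Delta/2}(\Phi\Phi^*)\big)(\mu_j). \tag{2}$$
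It is Hermitian and block Toeplitz, with $M\times M$ blocks. Let $\hat T(v)$ be its empirical version. The algorithm, which does not need to know $d$, is as follows.

**Parameters:** $k,m$.
**Input:** $\epsilon$, and $N$ points sampled from $p$.
**Output:** an estimate of $\sigma^2$.

**Step 1.** (Choice of a direction.) Apply a uniformly random rotation to the data. All $n$ coordinates are kept.

**Step 2.** (Positivity test.) Put $\eta=6D^2(144nm^2)^m/\sqrt N$. Call $v$ *accepted* if $\hat T(v)+\eta I\succeq0$.

**Step 3.** (Bisection.) Start from $[0,2]$. Keep the right half of the interval if its midpoint is accepted, and the left half otherwise. When the length is at most $\epsilon$, output the left endpoint.

The proof for $m=1$ has three parts.

1. By (2), $T(v)\succeq0$ for $v\le\sigma^2$. We must show that $T(\sigma^2+\tau)$ has a sufficiently negative eigenvalue.
2. On the line one tests against the polynomial that vanishes at the means. Its slope at a mean can be as small as $d^{k-1}$. We instead construct a bounded $n\times n$ matrix polynomial $A$ such that $A(e^{\mathrm i\omega x})\psi(y)$ vanishes at the means and $\det A$ is that scalar polynomial. The AM–GM inequality then gives an eigenvalue of order $-\tau d^{2(k-1)/n}$ or less.
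3. For the lower bound, we place a heavy component at the origin and $(k-1)/n$ light components on each coordinate axis. The components on each axis imitate a change of variance along that axis.

We will use the following consequence of Hölder's inequality and the bound $\|G_i\|_q\le\sqrt q$:
$$\mathbb E\prod_i(1+\sqrt2\,|G_i|)^{\beta_i}\le(1+2\sqrt m)^{2m}\le(9m)^m\qquad(|\beta|\le2m). \tag{3}$$

## 3 Main Results

We begin with a standard randomized form of the projection lemma in [1].

**Lemma 1 (Choice of a direction).** *After Step 1, with probability at least $7/8$, the first coordinates $x_j$ of the means satisfy*
$$|x_i-x_j|\ge \frac d{4k^2\sqrt n}\qquad(i\ne j). \tag{4}$$

**Proof.** A uniform unit vector $u$ satisfies $\Pr(|u_1|\le t)\le t\sqrt n$. For $n=2$ the probability is $\frac2\pi\arcsin t$, and for $n\ge3$ the density of $u_1$ is at most $\sqrt{n/(2\pi)}$. Take $t=1/(4k^2\sqrt n)$ and sum over at most $k^2/2$ pairs. ∎

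**Theorem 2 (Upper bound).** *The algorithm finds $\sigma^2$ within $\epsilon$ with probability at least $3/4$, provided*
$$N\ \ge\ k^4(2nm)^{Cm}\,L^{4k/M}\;\epsilon^{-\frac{2m(n-1)}n-\frac2M}\;d^{-\frac{4(k-1)}M}.$$
*In particular, for $m=1$ and $k>n$, it suffices that $N\ge k^{Ck/n}\epsilon^{-2}d^{-4(k-1)/n}$. In this case the algorithm uses $\mathrm{poly}(n,k)\cdot N$ operations on real numbers.*

**Proof.** By Lemma 1 and Lemma 12 in Appendix B, with probability at least $3/4$ both (4) and
$$\sup_{0\le v\le2}\|\hat T(v)-T(v)\|\le\eta$$
hold. On this event every $v\le\sigma^2$ is accepted.

If some $v=\sigma^2+\tau$ with $\tau\ge\epsilon$ is accepted, then $T(v)+2\eta I\succeq0$. Theorem 6 below gives
$$2\eta\ \ge\ \frac{\epsilon^{m(n-1)/n+1/M}\,d^{2(k-1)/M}}{2M(9m)^m\,L^{2k/M}}.$$
Since $D\le2kM$ and $M\le n^m$, this contradicts the assumption on $N$ when $C$ is large enough.

Hence, throughout the bisection, the left endpoint is less than $\sigma^2+\epsilon$ and the right endpoint is at least $\sigma^2$. The output is therefore within $\epsilon$ of $\sigma^2$. The computation consists of forming the empirical moments and testing $O(\log(2/\epsilon))$ matrices of size $D$ for positivity. ∎

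For the lower bounds, let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Let $F_\rho(u)=\int e^{u\cdot t}\,\rho(\mathrm dt)$ be the moment generating function of a measure $\rho$. For an entire function $F$ put $\|F\|_q=(\mathbb E|F(Z)|^q)^{1/q}$, where $Z$ is a standard complex Gaussian vector in $\mathbb C^n$. The monomials are orthogonal and $\mathbb E|Z^\beta|^2=\beta!$. So, with $m_\beta$ denoting moments,
$$\|F_\rho-F_\nu\|_2^2=\sum_{\beta\in\mathbb N^n}\frac{(m_\beta(\rho)-m_\beta(\nu))^2}{\beta!}. \tag{5}$$
Lemma 11 in Appendix A converts a bound on this quantity into a lower bound on the sample size.

**Theorem 3 (Lower bound).** *Let $r=\lfloor (k-1)/n\rfloor\ge1$. If $d\le c/k^2$ and $\epsilon\le d^{2r+2}$, then*
$$N^*(\epsilon,d)\ \ge\ c\,k^{-4}\,\epsilon^{-2}\,(4r^2d)^{-4r}.$$

**Proof.** Put $\tau=3\epsilon$, $\ell=4r^2d$, and
$$t_j=\ell\sin^2\frac{j\pi}{4r}=\frac\ell2\Big(1-\cos\frac{2\pi j}{4r}\Big),\qquad 0\le j<4r.$$
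Then $t_j=t_{4r-j}$, and the distinct values are $0=t_0<t_1<\dots<t_{2r}=\ell\le1/2$. For $0\le j<2r$,
$$t_{j+1}-t_j=\ell\sin\frac{\pi}{4r}\,\sin\frac{(2j+1)\pi}{4r}\ \ge\ \frac{\ell}{4r^2}=d.$$
An alternating sum over $4r$ equally spaced angles annihilates trigonometric polynomials of degree less than $2r$. Therefore
$$\sum_{j=1}^{4r-1}(-1)^jt_j^a=0\qquad(1\le a\le2r-1). \tag{6}$$

*The two mixtures.* Let $\nu$ put mass $\tau/t_j^2$ at $t_je_i$ for every coordinate vector $e_i$ and every odd $j$, and the remaining mass at the origin. Masses at coinciding points are added. Define $\nu'$ in the same way using the even $j>0$.

Each measure has $nr+1\le k$ atoms, at pairwise distance at least $d$. Its mass away from the origin is at most $2nr\tau/d^2\le6kd^2\le1/2$. Thus both are probability measures, and $\nu*\varphi\ge\varphi/2$.

Let $b_a=\tau\sum_{j=1}^{4r-1}(-1)^{j+1}t_j^{a-2}$. Using (6),
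$$|b_1|\le\frac{4r\tau}d,\qquad b_2=\tau,\qquad b_3=\dots=b_{2r+1}=0,\qquad |b_a|\le4r\tau\ell^{2r}\quad(a\ge2r+2).$$
We have $F_\nu-F_{\nu'}=Q+R$, where
$$Q(u)=\sum_i\Big(b_1u_i+\frac\tau2u_i^2\Big),\qquad R(u)=\sum_i\sum_{a\ge2r+2}\frac{b_au_i^a}{a!}.$$
Put $\rho=\nu'*\mathcal N(b_1\mathbf 1,\tau I)$. Since $|b_1|\le1/2$, both $\nu*\varphi$ and $\rho*\varphi$ are admissible mixtures. Their variances are $1$ and $1+3\epsilon$.

*Their distance.* Since $F_\rho=F_{\nu'}e^Q$,
$$F_\rho-F_\nu=(F_{\nu'}-1)(e^Q-1)+(e^Q-1-Q)-R.$$
Let $\kappa=k\tau/d\le3kd^3$, which is at most a small constant, and let $W=\|Z\|^2/n$. Then $|Q(Z)|\le3\kappa(1+W)$. Also $\mathbb Ee^{W/2}\le2$, because $W$ is an average of standard exponential variables. It follows that
$$\|e^Q-1\|_4\le C\kappa,\qquad \|e^Q-1-Q\|_2\le C\kappa^2.$$
For $0\le t\le1$ we have $\|e^{tu_i}-1\|_4\le Ct$. Hence $\|F_{\nu'}-1\|_4\le Cn\sum_{j>0}\tau/t_j\le C\kappa$. Orthogonality gives $\|R\|_2\le4k\tau\ell^{2r}$.

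Finally, $\kappa^2\le3k^2\tau d^{2r}$. By the Cauchy–Schwarz inequality,
$$\|F_\rho-F_\nu\|_2\le C\kappa^2+4k\tau\ell^{2r}\le Ck^2\epsilon\,\ell^{2r}.$$
Lemma 11 completes the proof. ∎

Together, the two theorems give our main result.

**Corollary 4.** *Let $k=rn+1$ for an integer $r\ge1$. If $d\le c/k^2$ and $\epsilon\le d^{2r+2}$, then*
$$k^{-Cr}\ \le\ \frac{N^*(\epsilon,d)}{\epsilon^{-2}\,d^{-4(k-1)/n}}\ \le\ k^{Cr}.$$

### 3.1 Determinant of an Annihilating Matrix Polynomial

This section proves the eigenvalue bound used in Theorem 2. The first ingredient is a polynomial version of a Blaschke–Potapov product [13].

**Lemma 5.** *Let $z_1,\dots,z_k$ lie on the unit circle and let $\psi_1,\dots,\psi_k\in\mathbb C^M$. There is an $M\times M$ matrix polynomial $A$ of degree at most $k$ such that*
$$A(z_j)\psi_j=0\ \text{ for all }j,\qquad \|A(z)\|\le1\ \text{ for }|z|=1,\qquad \det A(z)=\prod_j\frac{z-z_j}2.$$

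**Proof.** Start with $A^{(0)}=I$. Choose a unit vector $u$ whose span contains $A^{(j-1)}(z_j)\psi_j$, and put
$$A^{(j)}(z)=\Big(I-uu^*+\frac{z-z_j}2\,uu^*\Big)A^{(j-1)}(z).$$
The new factor annihilates $u$ at $z=z_j$, is a contraction on the unit circle, and has determinant $(z-z_j)/2$. Multiplication on the left preserves the earlier vanishing conditions. Take $A=A^{(k)}$. ∎

**Theorem 6 (Negative eigenvalue).** *Suppose that $\|\mu_j\|\le\sqrt n$ and that (4) holds. If $0<\tau\le2$, $\lambda\ge0$ and $T(\sigma^2+\tau)+\lambda I\succeq0$, then*
$$\lambda\ \ge\ \frac{\tau^{m(n-1)/n+1/M}\,d^{2(k-1)/M}}{2M(9m)^m\,L^{2k/M}}.$$

**Proof.** We assume that there are exactly $k$ components. With fewer, $A$ has lower degree and $\det A$ has fewer factors, and all the estimates below remain true.

*A trace identity.* Write $\mu_j=(x_j,y_j)$ and apply Lemma 5 with $z_j=e^{\mathrm i\omega x_j}$ and $\psi_j=\psi(y_j)$. Let $\mathbf A$ be the $M\times D$ matrix of coefficients of $A$, so that $\mathbf A(V(z)\otimes h)=A(z)h$. Parseval's identity gives $\|\mathbf A\|_F^2\le M$. Since $\mathbf A\Phi(\mu_j)=0$, equation (2) gives $\mathbf AT(\sigma^2)\mathbf A^*=0$.

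For $g=(g_x,g_y)$, define $S_g$ by $\psi(y+g_y)=S_g\psi(y)$, and put
$$U_g=\mathrm{diag}\big(e^{\mathrm i\omega ag_x}\big)_{0\le a\le k}\otimes S_g.$$
Then $\Phi(\cdot+g)=U_g\Phi$. For $g\sim\mathcal N(0,\tau I)$ we thus have $e^{\tau\Delta/2}(\Phi\Phi^*)=\mathbb E\,U_g\Phi\Phi^*U_g^*$. Applying the functional $f\mapsto\mathbb E_p[e^{-v\Delta/2}f]$ to each entry yields
$$T(v-\tau)=\mathbb E\,U_gT(v)U_g^*. \tag{7}$$

The matrix $T(\sigma^2+\tau)+\lambda I$ is positive semidefinite and block Toeplitz. By Lemma 10 in Appendix A, it equals
$$\sum_l(V(\zeta_l)\otimes h_l)(V(\zeta_l)\otimes h_l)^*$$
for some $|\zeta_l|=1$ and $h_l\in\mathbb C^M$. The diagonal entry belonging to the constant function gives $\sum_l|h_{l,0}|^2=1+\lambda\ge1$.

Conjugate this decomposition by $\mathbf AU_g$, and take the trace and the expectation. By (7), the contribution of $T(\sigma^2+\tau)$ vanishes, so
$$\lambda\,\mathbb E\|\mathbf AU_g\|_F^2=\sum_l\mathbb E\big\|A(\zeta_le^{\mathrm i\omega g_x})\,S_gh_l\big\|^2. \tag{8}$$
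Row $\beta$ of $S_g$ has $\ell_1$ norm $\prod_i(1+|g_{y,i}|)^{\beta_i}$. By (3), $\mathbb E\|S_g\|_F^2\le M(9m)^m$. The left side of (8) is therefore at most $\lambda M^2(9m)^m$.

*Averaging over $g_y$.* Fix $h\in\mathbb C^M$ and let $\Gamma=\mathbb E(S_gh)(S_gh)^*$. We have
$$(S_gh)_\beta=\sum_{\gamma\le\beta}\binom\beta\gamma h_\gamma\,g_y^{\beta-\gamma}=h_0\,g_y^\beta+\text{terms of lower degree}.$$
So these polynomials are obtained from the monic Hermite polynomials of $\mathcal N(0,\tau I)$ by a triangular matrix with diagonal entries $h_0$. The Hermite polynomials are orthogonal, with squared norms $\beta!\,\tau^{|\beta|}$. Hence
$$\det\Gamma=|h_0|^{2M}\prod_{|\beta|\le m}\beta!\,\tau^{|\beta|}\ \ge\ \big(|h_0|^2\,\tau^{m(n-1)/n}\big)^M.$$
Here we used that the average of $|\beta|$ is $m(n-1)/n$, by the symmetry among the $n$ coordinates of $(\beta,m-|\beta|)$.

Apply the AM–GM inequality to the eigenvalues of $A(z)\Gamma A(z)^*$. For every fixed $z$,
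$$\mathbb E\|A(z)S_gh\|^2=\operatorname{tr}\big(A(z)\Gamma A(z)^*\big)\ \ge\ M\,|h_0|^2\,\tau^{m(n-1)/n}\,|\det A(z)|^{2/M}. \tag{9}$$

*Averaging over $g_x$.* Points of the unit circle at angular distance $\vartheta$ satisfy $|z-z'|/2\ge\vartheta/\pi$. Since $|\omega x_j|\le1/k$, condition (4) puts the $z_j$ at pairwise angular distance at least $2\pi d/L$. So for every $z$ on the circle, all but one of the factors $|z-z_j|/2$ are at least $d/L$.

Now fix $\zeta$ on the circle and let $z=\zeta e^{\mathrm i\omega\sqrt\tau G}$, with $G$ standard normal. Since $\omega\sqrt\tau\le1/2$, the map $G\mapsto z$ is injective on $[-2,2]$. The values of $G$ in this interval that put $z$ within angle $\omega\sqrt\tau/(2k)$ of some $z_j$ have total length at most $1$, and hence probability less than $0.4$. Also $\Pr(|G|>2)<0.05$.

So with probability at least $1/2$, the remaining factor is at least $\omega\sqrt\tau/(2\pi k)\ge\sqrt\tau/L$. Therefore
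$$\mathbb E\,|\det A(\zeta e^{\mathrm i\omega g_x})|^{2/M}\ \ge\ \tfrac12\big(\tau\,d^{2(k-1)}L^{-2k}\big)^{1/M}. \tag{10}$$
As $g_x$ and $g_y$ are independent, we may insert (9) and (10) into (8). The theorem follows from $\sum_l|h_{l,0}|^2\ge1$. ∎

### 3.2 Mixtures with Balanced Weights

The example in Theorem 3 has weights of order $\epsilon/d^2$. We now show that most of the difficulty remains for balanced mixtures whose means lie very close to a line. From here on, $c$ and $C$ may depend on $n$, $k$ and the fixed configurations chosen below, but not on $d$ or $\epsilon$.

For integers $w>s\ge1$, let
$$\mathcal P_{s,w}=\operatorname{span}\{x^ay^\beta:\ a+s|\beta|<w\}.$$
Let $\nu_0$ be a probability measure with finitely many atoms, whose first coordinates are distinct. Call $\nu_0$ *$(s,w)$-flexible* if the following holds for all sufficiently small $\theta$. For every centered Gaussian measure $\gamma$ with diagonal covariance at most $\theta I$, the weights and atoms of $\nu_0$ can be changed by $O(\theta)$ to give a probability measure $\nu_1$ that agrees with $\nu_0*\gamma$ on $\mathcal P_{s,w}$.

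**Lemma 7.** *Let $\nu_0$ be a probability measure with at most $k$ atoms, whose first coordinates are distinct.*

*(a) If no nonzero $f\in\mathcal P_{s,w}$ vanishes together with its gradient at all the atoms, then $\nu_0$ is $(s,w)$-flexible.*

*(b) If $\nu_0$ is $(s,w)$-flexible, then $N^*(\epsilon,d)\ge c\,\epsilon^{-2}d^{4s-2w}$ for $d\le c$ and $\epsilon\le cd^{2s}$. If moreover $\nu_0$ is uniform on $k$ atoms, the same bound holds for $N^*_{\rm bal}$.*

**Proof.** (a) Consider the map that sends weights and atoms to the corresponding linear functional on $\mathcal P_{s,w}$. The image of its differential at $\nu_0$ is spanned by the evaluations of $f$ and $\nabla f$ at the atoms. By assumption the differential is onto, so the map has a smooth local right inverse. The functionals given by $\nu_0*\gamma$ and $\nu_0$ differ by $O(\theta)$, which yields $\nu_1$. Its mass is one because $1\in\mathcal P_{s,w}$.

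(b) The space $\mathcal P_{s,w}$ is invariant under translations and under dilations of $x$. We may therefore assume that $\nu_0$ has mean zero and that its first coordinates differ by at least $2$.

Put $\tau=3\epsilon$ and $\theta=\tau d^{-2s}$. Let $\gamma$ have covariance $\mathrm{diag}(\tau d^{-2},\theta,\dots,\theta)$, and let $\nu_1$ be given by flexibility. Both $F_{\nu_0*\gamma}$ and $F_{\nu_1}$ are within $C\theta$ of $F_{\nu_0}$ in the norm $\|\cdot\|_2$.

Let $\nu'$ and $\nu$ be the images of $\nu_0$ and $\nu_1$ under $(x,y)\mapsto(d\cdot x,\ d^s\cdot y)$. The image of $\nu_0*\gamma$ is $\rho=\nu'*\mathcal N(0,\tau I)$. For small $d$ and $\theta$, both $\nu$ and $\nu'$ have $d$-separated atoms in the unit ball. If $\nu_0$ is uniform on $k$ atoms, their weights are at least $1/(2k)$.

Since $w>s$, linear functions belong to $\mathcal P_{s,w}$, so $\nu$ has mean zero. Jensen's inequality then gives $\nu*\varphi\ge e^{-1/2}\varphi\ge\varphi/2$.

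The rescaling multiplies the moment of $x^ay^\beta$ by $d^{a+s|\beta|}$, and the moments with $a+s|\beta|<w$ agree. By (5),
$$\|F_\rho-F_\nu\|_2\le d^w\,\|F_{\nu_0*\gamma}-F_{\nu_1}\|_2\le C\epsilon\,d^{w-2s}.$$
Now apply Lemma 11. ∎

**Theorem 8 (Balanced weights).** *Let $k\ge n+2$. If $d\le c$ and $\epsilon\le cd^{4\lfloor k/n\rfloor}$, then*
$$c\,\epsilon^{-2}d^{-4\lfloor k/(n+2)\rfloor}\ \le\ N^*_{\rm bal}(\epsilon,d)\ \le\ C\,\epsilon^{-2}d^{-4\lfloor k/n\rfloor}.$$
*In particular, the exponent is exactly $4r$ whenever $r$ is an integer with $(n+2)r\le k<n(r+1)$.*

**Proof.** *Lower bound.* Let $r=\lfloor k/(n+2)\rfloor$, $s=2r$ and $w=6r$. Choose $k$ points with distinct first coordinates as follows: $3r$ on the line $y=0$, $r$ on each of the $n-1$ lines $y=e_i$, and the rest anywhere. Let $q_0$ and $q_i$ be the monic polynomials whose roots are the first coordinates in these groups. They are pairwise coprime.

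An element of $\mathcal P_{s,w}$ has the form
$$f=f_0(x)+\sum_if_i(x)\,y_i+\sum_{i\le j}f_{ij}(x)\,y_iy_j,$$
with $\deg f_0<6r$, $\deg f_i<4r$ and $\deg f_{ij}<2r$. Suppose that $f$ and $\nabla f$ vanish at all the points.

- On $y=0$ we get $q_0^2\mid f_0$, so $f_0=0$. We also get $q_0\mid f_i$.
- On $y=e_i$ we get $q_i^2\mid f_i+f_{ii}$ and, from $\partial f/\partial y_i$, that $q_i\mid f_i+2f_{ii}$. Hence $q_0q_i\mid f_i$, so $f_i=0$. Then $q_i^2\mid f_{ii}$, so $f_{ii}=0$.
- For $i<j$, both $\partial f/\partial y_j$ on $y=e_i$ and $\partial f/\partial y_i$ on $y=e_j$ now equal $f_{ij}$. Hence $q_iq_j\mid f_{ij}$, so $f_{ij}=0$.

Thus Lemma 7 applies to the uniform measure on these points, with $4s-2w=-4r$.

*Upper bound.* Let $r=\lfloor k/n\rfloor$. Run the algorithm with $m=1$, and work on the event used in the proof of Theorem 2. Since $n(r+1)>k$, there is a unit row vector $\mathbf a$ such that
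$$P=\mathbf a\Phi=a_0(z)+\sum_{i\ge1}a_i(z)\,y_i,\qquad z=e^{\mathrm i\omega x},\quad \deg a_i\le r,$$
vanishes at every mean.

Let $B=\max_j\|\nabla P(\mu_j)\|$. Then $|a_i(z_j)|\le B$ for $i\ge1$, and $P(\mu_j)=0$ gives $|a_0(z_j)|\le CB$. By Lagrange interpolation at $r+1\le k$ of the points $z_j$, all coefficients of the $a_i$ are at most $CBd^{-r}$. Hence $B\ge cd^r$.

At a zero of $P$ we have $\Delta|P|^2=2\|\nabla P\|^2$. So (2) and the assumption on $\epsilon$ give
$$\mathbf a\,T(\sigma^2+\epsilon)\,\mathbf a^*=-\epsilon\sum_j\alpha_j\|\nabla P(\mu_j)\|^2+O(\epsilon^2)\le-c\,\epsilon\,d^{2r}.$$
If some $v\ge\sigma^2+\epsilon$ is accepted, then $T(v)\succeq-2\eta I$, and (7) gives $T(\sigma^2+\epsilon)\succeq-C\eta I$. This is impossible once $N\ge C\epsilon^{-2}d^{-4r}$. The bisection succeeds as before. ∎

### 3.3 Estimation at Coarser Accuracy

For larger $\epsilon$ it pays to take $m>1$ in Theorem 2. The next result shows that at accuracy $\epsilon=d^{2s}$, the order of the exponent is governed by the ratio $k/s$.

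**Theorem 9 (Trade-off).** *Let $s\ge1$ and $m\ge2$ be integers with*
$$\binom{n+m-1}{n}\le\frac ks<\binom{n+m}{n},$$
*and put $\xi=2(1+k/s)/M-2m/n$. Then $\xi\le3$, and for $d\le c$ and $\epsilon=d^{2s}$,*
$$c\,\epsilon^{-m}\ \le\ N^*(\epsilon,d)\ \le\ C\,\epsilon^{-2m-\xi}.$$
*If also $k/s\ge2m(2n)^{m-1}$, the lower bound improves to $c\,\epsilon^{-2m}$.*

For example, suppose that $k/s=n^{b+o(1)}$ for a fixed non-integer $b>1$. For large $n$ the last condition holds with $m=\lceil b\rceil$, and $\xi\to0$. So the upper and lower exponents both tend to $2\lceil b\rceil$.

**Proof.** The upper bound is Theorem 2 with $d=\epsilon^{1/(2s)}$. The identity $\binom{n+m}{n}=M(n+m)/n$ gives $\xi<2+2/M\le3$.

For the lower bounds, apply Lemma 7(b) with $Cd$ in place of $d$, which only shrinks the class of mixtures. An $(s,w)$-flexible measure with at most $k$ atoms then gives $N^*\ge c\,\epsilon^{-w/s}$.

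First take $w=ms$. Then $\dim\mathcal P_{s,w}=s\binom{n+m-1}{n}\le k$. A generic set of $k$ points has distinct first coordinates, and no nonzero element of $\mathcal P_{s,w}$ vanishes on it. Lemma 7(a) applies.

Next take $w=2ms$. We use a sparse symmetric grid, as in the cubature rules of Genz [5]:
$$Y=\{u\in\mathbb Z^{n-1}:\ \|u\|_1\le m-1\},\qquad |Y|\le(2n)^{m-1}.$$
Call a measure *even* if it is invariant under sign changes of the coordinates. Its moments of degree at most $2m-1$ vanish, except for those of $y^{2\beta}$ with $|\beta|\le m-1$.

These remaining moments can be prescribed freely by a unique even signed measure on $Y$. Indeed, the polynomial $\prod_i\prod_{0\le l<\beta_i}(y_i^2-l^2)$ vanishes at $u\in\mathbb N^{n-1}$ unless $u\ge\beta$, and it is nonzero at $u=\beta$. So the linear system is triangular and nonsingular.

For each $u\in Y$, choose a probability measure $\rho_u$ on $\mathbb R$ with $w$ atoms. Choose them with disjoint supports and with the same moments of degree less than $w$. Such measures are obtained by slightly moving the atoms of one fixed measure $\rho_*$ and solving a Vandermonde system for the weights. Put
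$$\nu_0=\frac1{|Y|}\sum_{u\in Y}\rho_u\otimes\delta_u.$$
This measure has $w|Y|\le k$ atoms, with distinct first coordinates.

The span of $\{x^ay^\beta:a<w,\ |\beta|\le2m-1\}$ is translation invariant and contains $\mathcal P_{s,w}$. On it, $\nu_0$ agrees with $\rho_*\otimes\mathrm{Unif}(Y)$. So for a product Gaussian $\gamma=\gamma_x\otimes\gamma_y$, the measure $\nu_0*\gamma$ agrees there with
$$(\rho_**\gamma_x)\otimes(\mathrm{Unif}(Y)*\gamma_y).$$
By changing weights by $O(\theta)$, we can represent the first factor by a measure $\rho_u'$ on the atoms of $\rho_u$, and the second by weights $c_u$ on $Y$. Then $\nu_1=\sum_uc_u\,\rho'_u\otimes\delta_u$ shows that $\nu_0$ is $(s,w)$-flexible. ∎

## Appendix

### A. Auxiliary Lemmas

Both lemmas are standard. We include proofs for completeness.

**Lemma 10.** *Let $T$ be a positive semidefinite block Toeplitz matrix with $(k+1)\times(k+1)$ blocks of size $M$. Then $T=\sum_l(V(\zeta_l)\otimes h_l)(V(\zeta_l)\otimes h_l)^*$ for finitely many $\zeta_l$ on the unit circle and $h_l\in\mathbb C^M$.*

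**Proof.** Write $T_{(a,\beta),(b,\gamma)}=\langle f_{a,\beta},f_{b,\gamma}\rangle$ with vectors in $\mathbb C^D$, taking the inner product to be linear in its first argument. The families $(f_{a,\beta})_{a<k}$ and $(f_{a+1,\beta})_{a<k}$ have the same Gram matrix, so a unitary operator maps the first to the second.

Let $(u_l)$ be an orthonormal eigenbasis of this operator, with eigenvalues $\zeta_l$, and put $h_{l,\beta}=\langle f_{0,\beta},u_l\rangle$. Then $\langle f_{a,\beta},u_l\rangle=\zeta_l^ah_{l,\beta}$. Expanding the inner products in this basis gives the claim. ∎

**Lemma 11.** *Let $\nu,\nu'$ be finitely supported probability measures, and let $\rho=\nu'*\mathcal N(b,3\epsilon I)$ with $3\epsilon<1$. Suppose $\nu*\varphi\ge\varphi/2$. An estimator that finds the variance within $\epsilon$, with probability at least $3/4$, under both $\nu*\varphi$ and $\rho*\varphi$ needs*
$$N\ge\tfrac14\,\|F_\rho-F_\nu\|_2^{-2}.$$

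**Proof.** The ratio $(\rho*\varphi)/\varphi$ belongs to $L^2(\varphi)$. Its inner product with the monic Hermite polynomial of index $\beta$ is $m_\beta(\rho)$, and the same holds for $\nu$. By Parseval's identity and (5),
$$\mathrm{KL}(\rho*\varphi\,\|\,\nu*\varphi)\le\int\frac{(\rho*\varphi-\nu*\varphi)^2}{\nu*\varphi}\le2\,\|F_\rho-F_\nu\|_2^2.$$
The two variances differ by more than $2\epsilon$, so the laws of the two samples must be at total variation distance at least $1/2$. Pinsker's inequality gives $N\cdot\mathrm{KL}\ge1/2$. ∎

### B. Finite Sample Bound for the Moment Matrix

**Lemma 12.** *If $\|\mu_j\|\le\sqrt n$ and $\sigma^2\le2$, then with probability at least $7/8$,*
$$\sup_{0\le v\le2}\|\hat T(v)-T(v)\|\le\frac{6D^2(144nm^2)^m}{\sqrt N}.$$

**Proof.** For $|\beta|\le2m$, Hölder's inequality gives
$$\mathbb E_p\,y^{2\beta}\le(\sqrt n+\sqrt{8m})^{4m}\le(16nm)^{2m}.$$
Hence $\mathbb E\|\hat T(0)-T(0)\|_F^2\le D^2(16nm)^{2m}/N$. By Markov's inequality, with probability at least $7/8$ every entry of $\hat T(0)-T(0)$ has modulus at most $\sqrt8\,D(16nm)^m/\sqrt N$.

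By (1), each entry of $\hat T(v)-T(v)$ is a linear combination of entries of $\hat T(0)-T(0)$. By (3), for every $v\le2$ the absolute values of the coefficients sum to at most $e^{\omega^2k^2}(9m)^m\le2(9m)^m$. Finally, the operator norm of a $D\times D$ matrix is at most $D$ times the largest modulus of an entry. Multiplying these three bounds proves the lemma. ∎
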